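# A short proof of local convergence for parameterized EM in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Bauer, Koller and Singer [2] that the EM($\eta$) update rule for Bayesian networks converges locally for every data set and every $0<\eta<2$. The proof updates all parameters at once and covers degenerate and non-isolated maxima, which are common when variables are hidden. It uses no Jacobian and no eigenvalue estimate. Jensen's inequality shows that each update increases the likelihood, and a polynomial identity, proved by computing one trace, converts these increases into a bound on the total distance traveled.

## 1 Introduction

The parameters of a Bayesian network are usually estimated from incomplete data by the EM algorithm [3]. Each iteration requires inference on every data case, so it is natural to look for ways of taking fewer, longer steps. Bauer, Koller and Singer [2] study the rule EM($\eta$), which multiplies the EM step by a learning rate $\eta$. Their main result, Theorem 1 of [2], concerns a local maximum $\theta^\star$ in the interior of the parameter space. It states that for any data set and any $0<\eta<2$, the rule converges to a local maximum if it starts close enough to $\theta^\star$.

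The argument in [2] follows Peters and Walker [12]: it linearizes the update and bounds the eigenvalues of the resulting matrix. It is carried out for one row of one conditional probability table, and sketched for the general case. Linearization is also central to the related analyses in [7, 13, 15]. It settles the question when the Hessian of the likelihood at $\theta^\star$ is nonsingular. The theorem, however, allows any data set. With a hidden variable, the maxima can form a continuum with singular points. The update is then not a contraction in any norm, and its linear part does not decide whether it converges.

The established way to handle such maxima is to combine an ascent estimate with the gradient inequality of Łojasiewicz [10]. Absil, Mahony and Andrews [1] do this for general descent methods, and Noll [11] uses related tools for EM. We know of no complete published proof of the theorem of [2], but one can be assembled in this way. Nearly all of its difficulty then lies in the gradient inequality. The standard proofs of that inequality use semianalytic or o-minimal geometry [10, 6], resolution of singularities [4], or the theory of integral closure [8].

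We keep this outline and remove the need for those theories. The likelihood of a Bayesian network is a polynomial, and for polynomials we obtain the gradient inequality from a few paragraphs of linear algebra. Both the inequality and its use in proving convergence are classical. Our contribution is this derivation, which we have not seen elsewhere, and the resulting complete proof. None of the cited results is needed to check it.

In Section 2 we write the update in a convenient form, and in Section 3 we prove the theorem. Section 4, which is not needed for the proof, recovers the optimal learning rate of [2] and shows by example why neither convergence to $\theta^\star$ itself nor a geometric rate can be asserted in general. We conclude in Section 5.

## 2 The framework

We use the notation of [2]. The node $X_i$ takes the values $x_i^1,\dots,x_i^{r_i}$, its parents have configurations $\mathbf{pa}_i^j$, and $\theta_{ijk}$ is the probability of $x_i^k$ given $\mathbf{pa}_i^j$. In a parameter vector $\theta$, each *row* $(\theta_{ij1},\dots,\theta_{ijr_i})$ is a probability vector. We call $\theta$ *interior* if all its entries are positive. The data set $D$ consists of partial assignments $\mathbf y_1,\dots,\mathbf y_N$.

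### 2.1 The basic equations

Let $z$ range over the ways of filling in all missing values in $D$, and let $n_{ijk}(z)$ count the cases in $z$ that contain $(x_i^k,\mathbf{pa}_i^j)$. The likelihood is the polynomial

$$P(\theta)=P_\theta(D)=\sum_z\prod_{ijk}\theta_{ijk}^{\,n_{ijk}(z)} .$$

For interior $\theta$, the expected counts are

$$c_{ijk}=\sum_l P_\theta(x_i^k,\mathbf{pa}_i^j\mid \mathbf y_l)=\sum_z P_\theta(z\mid D)\,n_{ijk}(z)=\theta_{ijk}\frac{\partial\log P}{\partial\theta_{ijk}},\qquad c_{ij}=\sum_k c_{ijk}. \tag{1}$$

As in the usual analysis of EM [3], Jensen's inequality gives, for any interior $\tilde\theta$,

$$\log\frac{P(\tilde\theta)}{P(\theta)}=\log\sum_z P_\theta(z\mid D)\prod_{ijk}\Big(\frac{\tilde\theta_{ijk}}{\theta_{ijk}}\Big)^{n_{ijk}(z)}\ \ge\ \sum_{ijk}c_{ijk}\log\frac{\tilde\theta_{ijk}}{\theta_{ijk}} . \tag{2}$$

### 2.2 The update rule

The EM($\eta$) rule is the map

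$$\Phi(\theta)_{ijk}=\eta\,\frac{c_{ijk}}{c_{ij}}+(1-\eta)\,\theta_{ijk}.$$

If $c_{ij}=0$ at some interior point, then no data case is consistent with $\mathbf{pa}_i^j$. The corresponding row affects neither the likelihood nor the counts, and its update is undefined. We hold such rows fixed and omit them from $\theta$. Thus every $c_{ij}$ is positive and continuous on the interior.

Let $u_{ijk}=c_{ijk}/(c_{ij}\theta_{ijk})-1$ be the relative change that standard EM would make to $\theta_{ijk}$. Then

$$\Phi(\theta)_{ijk}=\theta_{ijk}(1+\eta u_{ijk}),\qquad c_{ijk}=c_{ij}\theta_{ijk}(1+u_{ijk}),\qquad \sum_k\theta_{ijk}u_{ijk}=0 . \tag{3}$$

We eliminate the last entry of each row and regard $P$ as a polynomial in the remaining entries, which we also call $\xi_1,\dots,\xi_n$. Gradients are taken in these free coordinates. By (1) and (3),

$$\nabla_{ijk}P=P\,c_{ij}\,(u_{ijk}-u_{ijr_i})\qquad(k<r_i). \tag{4}$$

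So $\nabla P$ vanishes exactly when $u$ is constant along each row, and by the last equation in (3) these constants must be zero. For interior $\theta$ and $\eta>0$, we conclude that

$$\nabla P(\theta)=0\iff u=0\iff\Phi(\theta)=\theta . \tag{5}$$

## 3 Convergence properties

Fix $0<\eta<2$ and a local maximum $\theta^\star$ of $P$. As in [2], we assume that $\theta^\star$ is interior. We make no other assumption about it. All norms in this section are Euclidean.

Our plan is to find a nonnegative function that decreases, at each update, by at least the length of the step. The step lengths then have a finite sum. We first estimate the gain in likelihood. (Local ascent near nondegenerate maxima was shown by Lange [7] for the closely related EM gradient algorithm.)

**Lemma 1:** There is a $\kappa>0$ such that, for all $\theta$ near $\theta^\star$, the vector $\Phi(\theta)$ is an interior parameter vector and

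$$P(\Phi(\theta))-P(\theta)\ \ge\ \kappa\,\|\nabla P(\theta)\|\,\|\Phi(\theta)-\theta\| .$$

**Proof:** By (5) and continuity, $u\to0$ as $\theta\to\theta^\star$. By (3), the rows of $\Phi(\theta)$ sum to one, and its entries are positive when $u$ is small. Substituting (3) into (2), and subtracting the vanishing sum $\eta\sum c_{ij}\theta_{ijk}u_{ijk}$, we get

$$\log\frac{P(\Phi(\theta))}{P(\theta)}\ \ge\ \sum_{ijk}c_{ij}\theta_{ijk}\Big[(1+u_{ijk})\log(1+\eta u_{ijk})-\eta u_{ijk}\Big].$$

The bracket equals $\tfrac12\eta(2-\eta)\,u_{ijk}^2+O(|u_{ijk}|^3)$, and its leading coefficient is positive because $0<\eta<2$. Near $\theta^\star$, the weights $c_{ij}\theta_{ijk}$ and the likelihood $P(\theta)$ are bounded away from zero. Since $x-1\ge\log x$, the gain $P(\Phi(\theta))-P(\theta)$ is therefore at least a positive constant times $\|u\|^2$. Finally, $\|\Phi(\theta)-\theta\|$ and $\|\nabla P(\theta)\|$ are both $O(\|u\|)$, by (3) and (4). ∎

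Next we need a lower bound on the gradient. It comes from the following identity, which is an algebraic form of the gradient inequality. (For the classical connection with integral dependence, see [8] and [5, Section 7.1].) The trace of a commutator used in the proof is a device from the theory of residues of Tate [14] and Lipman [9].

**Lemma 2:** Let $f\in\mathbb R[\xi_1,\dots,\xi_n]$ be nonzero, and put $p_s=(\partial_s f)/f$, where $\partial_s=\partial/\partial\xi_s$. Then $1/f$ is a real polynomial in $\xi_1,\dots,\xi_n,p_1,\dots,p_n$.

**Proof:** Let $A=\mathbb R[\xi,p]$ be the algebra generated by these $2n$ rational functions. Suppose, for a contradiction, that $1\notin fA$.

We first pass to a finite-dimensional vector space. Choose a maximal sublist $w$ of the generators such that $g(w)\notin fA$ for every nonzero real polynomial $g$. The empty list has this property, so $w$ exists. In particular, each such $g(w)$ is nonzero, and we may define

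$$K=\mathbb R(w),\qquad B=K[\xi,p]=\{a/g(w): a\in A,\ g\ne0\},\qquad V=B/fB .$$

The $K$-vector space $V$ is nonzero, since $1=fa/g(w)$ would put $g(w)$ in $fA$. If $a$ is a generator outside $w$, maximality gives a nonzero polynomial $g$ with $g(w,a)\in fA$, and $g$ must involve its last variable. Hence, modulo $fB$, some power of $a$ is a $K$-linear combination of lower powers. Finitely many monomials therefore span $V$, and $0<\dim_K V<\infty$.

We now compute this dimension as a trace. Extend division by $f$, which is defined on the subspace $fB$, to a $K$-linear map $T:B\to B$. Thus $T(fb)=b$ for all $b\in B$. For each $a\in B$, the map

$$b\mapsto T(ab)-a\,T(b)$$

vanishes on $fB$, so it induces a linear operator $\Delta_a$ on $V$. Let $M_a$ denote multiplication by $a$ on $V$. Directly from the definition, $\Delta_a$ is linear in $a$, and

$$\Delta_1=0,\qquad \Delta_f=I,\qquad \Delta_{aa'}=\Delta_aM_{a'}+M_a\Delta_{a'} .$$

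The product rule and the cyclic invariance of the trace give

$$\operatorname{tr}\Delta_{a_1\cdots a_e}=\sum_{h=1}^e\operatorname{tr}\big(M_{a_1\cdots a_{h-1}a_{h+1}\cdots a_e}\,\Delta_{a_h}\big).$$

Applying this to each monomial of $f$, we obtain

$$\dim_K V=\operatorname{tr}\Delta_f=\sum_{s=1}^n\operatorname{tr}\big(M_{\partial_sf}\,\Delta_{\xi_s}\big).$$

But $\partial_sf=fp_s$ lies in $fB$, so every $M_{\partial_sf}$ is zero. Since $K$ has characteristic zero, it follows that $\dim_KV=0$, a contradiction. ∎

The gradient inequality of Łojasiewicz for polynomials follows at once.

**Lemma 3:** If a real polynomial $f$ vanishes at $\xi^\star$, there are $0<\alpha<1$ and $C>0$ such that $|f|^{1-\alpha}\le C\|\nabla f\|$ near $\xi^\star$.

**Proof:** Only points where $f\ne0$ need be considered. On a bounded neighborhood of $\xi^\star$, Lemma 2 gives

$$\frac1{|f|}\le C_0^{\,m}\Big(1+\frac{\|\nabla f\|}{|f|}\Big)^m$$

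for some $C_0>0$ and some integer $m\ge2$. Put $\alpha=1/m$. Taking $m$th roots and multiplying by $|f|$, we get $|f|^{1-\alpha}\le C_0|f|+C_0\|\nabla f\|$. Near $\xi^\star$ we have $C_0|f|\le\frac12|f|^{1-\alpha}$, so $C=2C_0$ suffices. ∎

We finish with Łojasiewicz's length argument, in the discrete form used in [1]. Let $f=P(\theta^\star)-P$. Choose an open ball $U$ of interior parameter vectors, with center $\theta^\star$ and radius $\varepsilon$, on which Lemmas 1 and 3 apply and both $f$ and $f\circ\Phi$ are nonnegative. Every sufficiently small $\varepsilon$ will do, because $\Phi$ is continuous and fixes $\theta^\star$.

If $\theta\in U$ and $f(\theta)>0$, then the concavity of $x^\alpha$, followed by the two lemmas, gives

$$f(\theta)^\alpha-f(\Phi(\theta))^\alpha\ \ge\ \alpha\,\frac{f(\theta)-f(\Phi(\theta))}{f(\theta)^{1-\alpha}}\ \ge\ \frac{\alpha\kappa}{C}\,\|\Phi(\theta)-\theta\| .$$

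In terms of $W=Cf^\alpha/(\alpha\kappa)$, this reads

$$\|\Phi(\theta)-\theta\|\le W(\theta)-W(\Phi(\theta)). \tag{6}$$

If $\theta\in U$ and $f(\theta)=0$, then $\theta$ is a local maximum of $P$, and hence a fixed point by (5). So (6) holds throughout $U$.

Since $W$ is continuous and $W(\theta^\star)=0$, there is a $\delta\in(0,\varepsilon)$ such that $\|\theta^0-\theta^\star\|<\delta$ implies

$$\|\theta^0-\theta^\star\|+W(\theta^0)<\varepsilon . \tag{7}$$

Start from such a $\theta^0$, and let $\theta^{t+1}=\Phi(\theta^t)$. If $\theta^0,\dots,\theta^t$ lie in $U$, then summing (6) gives

$$\sum_{s=0}^{t}\|\theta^{s+1}-\theta^s\|\le W(\theta^0),$$

so $\theta^{t+1}\in U$ by (7). By induction, the whole sequence lies in $U$ and has length at most $W(\theta^0)$. It therefore converges, and its limit $\theta^\infty$ lies in $U$, again by (7).

By continuity, $\theta^\infty$ is a fixed point of $\Phi$. Hence $\nabla f(\theta^\infty)=0$ by (5), and $f(\theta^\infty)=0$ by Lemma 3. Since $f\ge0$ on the open set $U$, the limit is a local maximum of $P$. If $\theta^\star$ is a strict local maximum, we can choose $U$ so that $\theta^\star$ is the only zero of $f$ in it. This proves the theorem of [2]:

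**Theorem 1:** Let $D$ be any data set, let $0<\eta<2$, and let $\theta^\star$ be an interior local maximum of the likelihood. There is a $\delta>0$ such that, from every parameter vector $\theta^0$ with $\|\theta^0-\theta^\star\|<\delta$, the EM($\eta$) iterates remain interior, have nondecreasing likelihood, and converge to a local maximum $\theta^\infty$ with

$$P_{\theta^\infty}(D)=P_{\theta^\star}(D).$$

The number $\delta$ can be chosen so that the iterates stay in any prescribed neighborhood of $\theta^\star$, and so that $\theta^\infty=\theta^\star$ if $\theta^\star$ is a strict local maximum.

## 4 Convergence rates

The discussion following the theorem in [2] identifies an optimal learning rate. For completeness, we derive it from (2). The underlying spectral bound is the missing information principle of [3]; see also [13].

On vectors whose rows sum to zero, define the inner product $\langle v,v'\rangle_\theta=\sum_{ijk} c_{ij}v_{ijk}v'_{ijk}/\theta_{ijk}$. By (1) and (3), $\langle\Phi(\theta)-\theta,v\rangle_\theta$ is $\eta$ times the derivative of $\log P$ in the direction $v$. Differentiating at the fixed point $\theta^\star$, we find that the Jacobian of $\Phi$ is $I-\eta H$. Here $H$ is the self-adjoint operator that represents the negative Hessian of $\log P$ in the inner product $\langle\cdot,\cdot\rangle_{\theta^\star}$. Local maximality and (2) give, for small $v$,

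$$0\ \ge\ \log\frac{P(\theta^\star+v)}{P(\theta^\star)}\ \ge\ \sum_{ijk}c_{ij}\theta^\star_{ijk}\log\Big(1+\frac{v_{ijk}}{\theta^\star_{ijk}}\Big)=-\tfrac12\langle v,v\rangle_{\theta^\star}+O(\|v\|^3).$$

Thus the eigenvalues of $H$ lie in $[0,1]$.

Suppose that $H\neq0$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be its extreme nonzero eigenvalues. On the range of $H$, the Jacobian has operator norm

$$\rho_\eta=\max\{|1-\eta\lambda_{\min}|,\ |1-\eta\lambda_{\max}|\},$$

which is less than one for $0<\eta<2$. If $H$ is nonsingular, each step multiplies the distance to $\theta^\star$, measured in this inner product, by at most $\rho_\eta+o(1)$. The factor $\rho_\eta$ is smallest at $\eta^\star=2/(\lambda_{\min}+\lambda_{\max})$. This rate exceeds $1$ unless $\lambda_{\min}=1$, as happens with complete data.

When $H$ is singular, the behavior can be quite different. Consider a hidden binary node $Z$ with two observed binary children $X$ and $Y$, and let $D$ contain each of the four values of $(X,Y)$ once. For $|a|,|b|<1$, define $\theta(a,b)$ by taking $Z$ uniform and, for both values of $z$,

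$$P(X=z\mid Z=z)=\frac{1+a}2,\qquad P(Y=z\mid Z=z)=\frac{1+b}2 .$$

The likelihood at this point is $(1-a^2b^2)^2/256$, and no distribution on four outcomes gives more than $1/256$. Every $\theta(a,0)$ is therefore a global maximum and a fixed point. Such points lie arbitrarily close to $\theta^\star=\theta(0,0)$, so the limit in Theorem 1 need not be $\theta^\star$.

Now start from $\theta(a,a)$ with $0<a<1$. The posterior probability that $Z=X$ is $\frac12+a/(1+a^2)$ in the two cases with $X=Y$, and $\frac12$ in the other two. It follows that

$$\Phi(\theta(a,a))=\theta(a',a'),\qquad a'=a-\frac{\eta a^3}{1+a^2}.$$

For $0<\eta<2$, the successive values of $a$ decrease to zero while $a'/a\to1$. The iterates thus converge to $\theta^\star$, but at no geometric rate.

Finally, the assumption that $\theta^\star$ is interior cannot simply be dropped. For a single binary node observed once, the probability $q$ of the unseen value is updated to $(1-\eta)q$. This is negative whenever $q>0$ and $\eta>1$.

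## 5 Conclusion and future work

We have proved local convergence of EM($\eta$) at every interior local maximum, for any data set and any $0<\eta<2$. The range of learning rates comes from the single Taylor coefficient $\frac12\eta(2-\eta)$. Degenerate maxima need no separate treatment, since Lemma 2 holds for every nonzero polynomial.

Our proof of that lemma is by contradiction, and so gives no explicit value for $\alpha$ or $\delta$. It would be useful to bound these quantities in terms of the network structure and the data, since they describe how slowly the rule can converge and where a large learning rate is safe.
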